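\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Q}{\mathsf Q}
\newcommand{\R}{\mathsf R}
\newcommand{\D}{\mathsf D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\dvc}{\mathrm{VC}^*}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponential Quantum Speedups for Exact Learning\\ at Logarithmic Dual VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized and quantum query complexities of learning a class $\Cc\subseteq\{0,1\}^N$ satisfy $\R(\Cc)=O(\Q(\Cc)^3\log N)$, so every superpolynomial speedup comes from the factor $\log N$. This factor is usually attributed to the Bernstein--Vazirani algorithm. Indeed, the recent optimal separations of Arunachalam, Gilani and Mande all contain the class of parities on $\Omega(\log N)$ bits.

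We show that the factor has a second source. We prove that there is a class of $2^n$ concepts, with $\log N=\Theta(n)$, for which
\[
\R(\Cc)\ge n-1,\qquad \Q(\Cc)=O(\log n),\qquad \dvc(\Cc)=O(\log n),
\]
where $\dvc$ is the dual VC dimension. The class contains parities on only $O(\log n)$ bits, and one quantum query reveals $O(\log^2 n)$ bits under every prior. The learner uses quantum fingerprints of the target to make the oracle produce more fingerprints.

The same idea gives classes of dual VC dimension $O(\log n)$ that attain the bound $\Q^3\log N$ up to a factor $O(\log^4 n)$. It also determines the least dual VC dimension at which $q\le\sqrt n$ quantum queries can identify $2^n$ concepts: it is $n^{1/q}$, up to a factor $O(\log n)$. All constructions are probabilistic.
\end{abstract}

\section{Introduction}

In exact learning with membership queries~\cite{Ang88}, a class $\Cc\subseteq\{0,1\}^N$ is known, and the learner must name a target $c\in\Cc$ by reading few of its coordinates. A quantum learner reads them through the unitary $\ket{i,b}\mapsto\ket{i,b\oplus c_i}$. We write $\D(\Cc)$, $\R(\Cc)$ and $\Q(\Cc)$ for the deterministic, randomized and quantum query complexities, the last two with success probability $2/3$. Logarithms are binary unless written $\ln$.

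Two algorithms have shaped the subject. Grover search~\cite{Gro96} learns point functions quadratically faster than any classical method. The Bernstein--Vazirani algorithm~\cite{BV97} learns a parity on $\log N$ bits with one query.

\begin{center}
\fbox{\emph{Must a class with a large quantum speedup contain one of these two problems?}}
\end{center}

The general simulation theorem has one factor for each of them.

\begin{theorem}[Servedio and Gortler~\cite{SG04}]\label{thm:sg}
Every $\Cc\subseteq\{0,1\}^N$ satisfies $\D(\Cc)=O(\Q(\Cc)^2\log|\Cc|)$ and $\log|\Cc|=O(\Q(\Cc)\log N)$. Hence $\D(\Cc)=O(\Q(\Cc)^3\log N)$.
\end{theorem}

Arunachalam et al.~\cite{ACL21} saved a factor $\log\Q(\Cc)$ for randomized learners. At{\i}c{\i} and Servedio~\cite{AS05} asked whether the two effects merely add, giving $O(\Q^2+\Q\log N)$. Arunachalam, Gilani and Mande~\cite{AGM26} refuted this with classes that match both simulation bounds.

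Their work settles the size of the largest speedup. Our concern is its cause. The first inequality of Theorem~\ref{thm:sg} does have a structural explanation. If $\D(\Cc)$ is much larger than $\log|\Cc|$, then on some subclass every query is nearly constant, as in unstructured search. The second inequality only counts the qubits in a query. It is the one that allows superpolynomial speedups, and it says nothing about the class.

The dual VC dimension lets us ask precisely whether parities are responsible. A set $S\subseteq\Cc$ is \emph{dually shattered} if every pattern in $\{0,1\}^S$ equals $(c_i)_{c\in S}$ for some coordinate $i$. Let $\dvc(\Cc)$ be the largest size of such a set. Equivalently, this is the VC dimension of the available queries, viewed as subsets of $\Cc$.

Always $\dvc(\Cc)\le\log N$. If the table of $\Cc$ contains the table of all parities on $t$ bits as a submatrix, then $\dvc(\Cc)\ge t$. In particular, $\dvc=\Theta(\log N)$ for parities and for the separating classes of~\cite{AGM26}. Moreover, a class learnable with one quantum query has $\log|\Cc|=O(\dvc(\Cc))$, by Theorem~\ref{thm:info} below. This suggests the following question, which we have not seen posed before.

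\begin{question}\label{q}
Can $\log N$ be replaced by $\dvc(\Cc)$ in Theorem~\ref{thm:sg}? Is $\R(\Cc)$ at least bounded by a polynomial in $\Q(\Cc)$ and $\dvc(\Cc)$?
\end{question}

\paragraph{Main results.} Both answers are negative, by an exponential margin. Throughout, $n$ is a sufficiently large integer.

\begin{theorem}\label{thm:exp}
There is a class $\Cc$ with $|\Cc|=2^n$ and $\log N=\Theta(n)$ such that
\[
\R(\Cc)\ge n-1,\qquad \Q(\Cc)=O(\log n),\qquad \dvc(\Cc)=O(\log n).
\]
The quantum learner never errs. The learner and the concepts have circuits of size $\poly(n)$.
\end{theorem}

The entire bound of Servedio and Gortler can be approached at the same dimension.

\begin{theorem}\label{thm:cubic}
For every $q$ with $8\log n\le q\le n/\log^2n$, there is a class $\Cc$ with $|\Cc|=2^n$ and $\log N=\Theta((n/q)\log n)$ such that
\[
\Q(\Cc)=O(q),\qquad \R(\Cc)=\Omega\!\left(\frac{q^3\log N}{\log^4n}\right),\qquad \dvc(\Cc)=O(\log n).
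\]
The lower bound holds even if the classical learner receives $\lfloor n/(4\log n)\rfloor$ bits of arbitrary advice about the target.
\end{theorem}

For comparison, the randomized cubic separation of~\cite{AGM26} becomes classically easy once a key of $O(\log n)$ bits is known.

Finally, we find the bound that does hold in terms of $\dvc$. Over a domain of size $N$, the information gained by $q$ queries grows linearly in $q$. With queries of VC dimension $d$, it can grow roughly like $d^q$.

\begin{theorem}\label{thm:trade}
Let $d(n,q)$ be the least dual VC dimension of a class with $|\Cc|=2^n$ and $\Q(\Cc)\le q$. For every integer $1\le q\le\sqrt n$,
\[
\Omega\bigl(n^{1/q}+\log n\bigr)\le d(n,q)\le O\bigl(n^{1/q}\log n\bigr).
\]
\end{theorem}

In particular, the dimension in Theorem~\ref{thm:exp} is optimal up to a constant factor.

\subsection{Exponential separation}

Each target $x$ has a quantum fingerprint $\ket{\phi_x}$ on $O(\log n)$ qubits, which one query prepares. A query for the parity of $m$ fingerprint bits would prepare $m$ copies at once. Offering such queries freely would create a large parity subclass.

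The oracle therefore answers a long parity query only if it comes with a \emph{signature}. A signature is the record of a sequence of measurements on copies of $\ket{\phi_x}$. Each measurement basis is a hash of the query and of the earlier outcomes. Signatures have two properties.

\begin{enumerate}
\item \textbf{Signing does not consume the fingerprints.} Every possible record is accepted, and the oracle's answer does not depend on which record it sees. The learner can sign in superposition, query, and undo the signing. One query turns $m$ copies into $\lfloor 3m/2\rfloor$.
\item \textbf{Different targets rarely share signatures.} Changing the query or an outcome rerandomizes every later basis. As a result, for some $k=O(\log n)$, any $k$ concepts have only $\poly(n)$ positive examples in common. This bounds the dual VC dimension.
\end{enumerate}

After $O(\log n)$ rounds, the learner has enough copies to sign an arbitrary parity of $x$.

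\subsection{Cubic separation}

For Theorem~\ref{thm:cubic}, we hide the fingerprint bits at marked addresses in blocks of size $K$, following~\cite{AGM26}. The quantum learner runs Grover search only for its first $O(\log n)$ fingerprints, and then lets them multiply. We also replace the hash chain by an independent random test for each query. A classical learner who passes some tests gains little toward passing others, and pays about $K$ queries for each of its first $n/(2\log K)$ positive answers.

\subsection{Other results}

Call a learner \emph{$r$-coherent} if it works in stages of at most $r$ quantum queries and keeps only classical information between stages. Repeated one-query Fourier sampling with arbitrary classical control is $1$-coherent.

\begin{corollary}\label{cor:coh}
If $r=o(\log n/\log\log n)$, every $r$-coherent learner for the class of Theorem~\ref{thm:exp} makes $n^{1-o(1)}$ queries. For every fixed $q$, there is a class of $2^n$ concepts with $\Q(\Cc)\le q$ on which, for each $r<q$, every $r$-coherent learner makes $\Omega(n^{1-r/q}/\log^{r+1}n)$ queries.
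\end{corollary}

\paragraph{Related work.}
The closest work is~\cite{AGM26}, from which we borrow the marked-address blocks and the counting of leaves by their positive answers. Aaronson and Ben-David~\cite{AB16} bound speedups by the size of the promise, and use shattered sets of coordinates to embed speedups.

Quantum fingerprints are due to Buhrman et al.~\cite{BCWW01}. The measurement in Section~\ref{sec:exp} is that of Hidden Matching~\cite{BJK04}, and deriving challenges from a hash follows Fiat and Shamir~\cite{FS86}. Quantum states answer classical challenges in~\cite{Gav12,BS23}. Oracles that respond only to solutions produced from a quantum state appear in separations of quantum from classical advice and proofs~\cite{LLPY24}; see also~\cite{BHNZ25}. Nehoran and Zhandry~\cite{NZ24} study states that a quantum oracle can clone. Depth hierarchies for oracle decision problems appear in~\cite{CCL20,CM20}. The new ingredient here is a Boolean oracle of small dual VC dimension that multiplies the states needed to open it.

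\paragraph{Limitations.}
The speedup of Theorem~\ref{thm:exp} is exponential in the number of queries and linear in $\log N$, as Theorem~\ref{thm:sg} requires. Theorem~\ref{thm:cubic} loses logarithmic factors, so it does not supersede the constant-factor tightness in~\cite{AGM26}. The learners in Theorems~\ref{thm:cubic} and~\ref{thm:trade} are not claimed to be time-efficient. We leave open explicit constructions and the logarithmic gap in Theorem~\ref{thm:trade}.

\section{Exponential separation}\label{sec:exp}

All our dimension bounds come from one observation. A \emph{common positive} of a set of concepts is a coordinate on which they all equal $1$.

\begin{fact}\label{fact:sparse}
If every $k$ distinct concepts of $\Cc$ have at most $t$ common positives, where $t\ge1$, then $\dvc(\Cc)\le k+\log t$.
\end{fact}

\begin{proof}
Let $S$ be dually shattered with $|S|\ge k$, and fix $k$ of its members. There are $2^{|S|-k}$ patterns equal to $1$ on these members, and each needs its own coordinate.
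\end{proof}

\subsection{The concept class}

Put $\ell=10\lceil\log n\rceil$ and $L=2^\ell$. Let $A$ and $B$ be the sets of vectors in $\F_2^\ell$ with first bit $0$ and $1$, respectively. Each $x\in\F_2^n$ will have a function $f_x:\F_2^\ell\to\F_2$, and its fingerprint is
\[
\ket{\phi_x}=\frac1{\sqrt L}\sum_{a\in\F_2^\ell}(-1)^{f_x(a)}\ket a.
\]

Let $m_1=2$ and $m_{i+1}=\lfloor3m_i/2\rfloor$, and let $r$ be the first index with $m_r\ge2n/\ell$. Then $r=O(\log n)$ and $m_r\le3n/\ell$. Each level $i\in[r]$ has a set of \emph{messages} $j$, and each message has a \emph{payload} $\pi_x(i,j)\in\F_2$.
\begin{itemize}
\item For $i<r$, a message is a tuple $j\in(\F_2^\ell)^{\lfloor m_i/2\rfloor}$, and $\pi_x(i,j)=\sum_t f_x(j_t)$.
\item For $i=r$, a message is a vector $j\in\F_2^n$, and $\pi_x(r,j)=\ip jx$.
\end{itemize}
In both cases, level $i$ has at most $L^{m_i/2}$ messages.

A \emph{node} at level $i$ is a tuple $(i,j,a_1,\dots,a_t)$, where $j$ is a message, $0\le t<m_i$, and $a_1,\dots,a_t\in A$. Under the prefix order, the nodes form a forest with one root per message. Let $h$ be a function from nodes to $B$. We choose $h$ and the functions $f_x$ in Lemma~\ref{lem:few}.

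\begin{defi}\label{def:exp}
The concept $c_x$ has two parts.

\emph{Seed part.} For $a\in\F_2^\ell$, let $c_x(a)=f_x(a)$.

\emph{Signed part.} A coordinate is a tuple $(i,j,\mathbf a,\mathbf b)$, where $j$ is a message at level $i$, $\mathbf a\in A^{m_i}$ and $\mathbf b\in\F_2^{m_i}$. It is \emph{valid for $x$} if, for every $t\in[m_i]$,
\[
b_t=f_x(a_t)+f_x(a_t+s_t),\qquad\text{where } s_t=h(i,j,a_1,\dots,a_{t-1}).
\]
The concept equals $\pi_x(i,j)$ on valid coordinates and $0$ on the others.

The class is $\Cc=\{c_x:x\in\F_2^n\}$.
\end{defi}

Level $i$ has at most $L^{3m_i/2}\le2^{9n/2}$ coordinates, and level $r$ has at least $2^n$. Hence $\log N=\Theta(n)$.

\subsection{Quantum upper bound}

\begin{lemma}\label{lem:exact}
For every choice of $h$ and the functions $f_x$, a quantum algorithm recovers $x$ with certainty from $r+2$ queries to $c_x$.
\end{lemma}

\begin{proof}
For $s\in B$, every vector in $\F_2^\ell$ is uniquely $a+ps$ with $a\in A$ and $p\in\F_2$. Let $U_s$ map $\ket{a+ps}$ to $\ket{a,p}$ and then apply a Hadamard gate to $p$. Then
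\begin{equation}\label{eq:hm}
U_s\ket{\phi_x}=\sqrt{\frac2L}\sum_{a\in A}(-1)^{f_x(a)}\ket{a,\ f_x(a)+f_x(a+s)}.
\end{equation}

Consider a message register and $m_i$ fingerprint registers. For $t=1,\dots,m_i$ in order, apply $U_{s_t}$ to the $t$th fingerprint register. Here $s_t=h(i,j,a_1,\dots,a_{t-1})$ is controlled by the message and by the registers already processed. Call the resulting unitary $\mathrm{Sign}_i$.

By~\eqref{eq:hm}, the state $\mathrm{Sign}_i\ket j\ket{\phi_x}^{\otimes m_i}$ is supported on coordinates that have message $j$ and are valid for $x$. A phase query multiplies this whole state by $(-1)^{\pi_x(i,j)}$. Applying $\mathrm{Sign}_i^{-1}$ afterwards, we implement
\begin{equation}\label{eq:cat}
\ket j\ket{\phi_x}^{\otimes m_i}\longmapsto(-1)^{\pi_x(i,j)}\ket j\ket{\phi_x}^{\otimes m_i}
\end{equation}
with one query.

Two seed queries prepare $\ket{\phi_x}^{\otimes2}$. For $i=1,\dots,r$, apply~\eqref{eq:cat} to a uniform superposition of messages. When $i<r$, the message register becomes $\ket{\phi_x}^{\otimes\lfloor m_i/2\rfloor}$, so we hold $m_{i+1}$ copies. When $i=r$, it becomes $2^{-n/2}\sum_j(-1)^{\ip jx}\ket j$, and Hadamard gates reveal $x$.
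\end{proof}

\subsection{Dimension bound}

Put $k=2\ell+2$ and $w=2nk$.

\begin{lemma}\label{lem:few}
Let the bits $f_x(a)$ be uniform and $kL$-wise independent. Independently, let the values of $h$ be uniform in $B$ and $n^2k$-wise independent. With probability $1-o(1)$, for every $S\subseteq\F_2^n$ of size $k$, the concepts $c_x$ with $x\in S$ have at most $L+rnkw^2$ common positives.
\end{lemma}

\begin{proof}
Fix $S$. Call a pair $\{a,a'\}$ of distinct vectors a \emph{collision} if $f_x(a)+f_x(a')$ is the same for all $x\in S$.

\emph{There are few collisions.} Fix $x_0\in S$, and give each $a$ the pattern $(f_x(a)+f_{x_0}(a))_{x\in S\setminus\{x_0\}}$. The $L$ patterns are independent and uniform in $\F_2^{k-1}$. Collisions are exactly the pairs with equal patterns.

Reveal the patterns in a fixed order. Each repeats an earlier one with conditional probability at most $L/2^{k-1}$. The probability of at least $w$ repeats is therefore at most
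\[
L^w(L/2^{k-1})^w=2^{-w}=4^{-nk}.
\]
With fewer than $w$ repeats there are at most $w^2$ collisions. There are at most $2^{nk}$ sets $S$, so with probability $1-o(1)$ this bound holds for all of them. Fix such functions $f_x$.

\emph{There are few common signatures.} Call a node \emph{live} if its hash equals $a+a'$ for some collision $\{a,a'\}$. Each node is live with probability at most $2w^2/L$. Call $a\in A$ \emph{eligible} if it collides with an element of $B$. At most $w^2$ vectors are eligible.

Suppose $(i,j,\mathbf a,\mathbf b)$ is a common positive. It is valid for all $x\in S$, so every $\{a_t,a_t+s_t\}$ is a collision. Thus every $a_t$ is eligible, and all $m_i$ nodes on the path from $(i,j)$ to $(i,j,a_1,\dots,a_{m_i-1})$ are live. One path accounts for at most $w^2$ common positives, because $a_{m_i}$ is eligible and $\mathbf b$ is then determined.

If level $i$ has at least $nkw^2$ common positives, it therefore has $nk$ distinct such paths. Their union is a forest of $v$ live nodes with $nk\le v\le nkm_i\le n^2k$. It has at most $v/m_i$ roots, since each of its trees has at least $m_i$ nodes.

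To specify a candidate forest, give its ordered shape, a message for each root, and an eligible vector for each other node. There are at most $4^v$ shapes, so the number of candidates is at most
\[
4^v\,(L^{m_i/2})^{v/m_i}\,w^{2v}=(4w^2\sqrt L)^v.
\]
A fixed candidate is entirely live with probability at most $(2w^2/L)^v$. Since $\sqrt L\ge n^5\ge32w^4$, the probability that some candidate is entirely live is at most
\[
\sum_{v\ge nk}\left(\frac{8w^4}{\sqrt L}\right)^v\le2\cdot4^{-nk}.
\]
Take a union bound over the sets $S$ and the $r$ levels, and add the $L$ seed coordinates.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Generate the bits $f_x(a)$ and the hash $h$ from random polynomials of degree $\poly(n)$ over binary fields of size $2^{O(n)}$. This gives the independence needed in Lemma~\ref{lem:few}. Fix a choice satisfying its conclusion.

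By Lemma~\ref{lem:exact}, the $2^n$ concepts are distinct and are learned without error from $O(\log n)$ queries. The concepts and the unitaries $\mathrm{Sign}_i$ have circuits of size $\poly(n)$. Fact~\ref{fact:sparse} gives
\[
\dvc(\Cc)\le k+\log(L+rnkw^2)=O(\log n).
\]
A decision tree of depth $T$ is correct on at most $2^T$ targets. Averaging over a uniform target gives $2^{\R(\Cc)}\ge\frac23 2^n$, so $\R(\Cc)\ge n-1$.
\end{proof}

\section{Cubic separation}\label{sec:cubic}

In Definition~\ref{def:exp}, a classical learner who finds one positive signed coordinate can vary its last entry and learn more bits cheaply. We now give a gadget without this weakness. It also lets one query multiply the number of fingerprints by a large factor.

\subsection{Copiers}

From now on, $L=n^6$. Let $f_x\in\{\pm1\}^L$, for $x\in\{0,1\}^n$, be independent uniform sign vectors, and put $\phi_x=f_x/\sqrt L$.

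\begin{defi}
A \emph{copier of type $(m,m')$} has a coordinate $(j,z)$ for every $j\in[L]^{m'}$ and $z\in[L^{4m}]$. Each coordinate has its own independent uniform \emph{test vectors} $u_{j,z,1},\dots,u_{j,z,m}\in\{\pm1\}^L$. It is \emph{open for $x$} if
\[
\sum_{i=1}^m\ip{u_{j,z,i}}{\phi_x}^2\ge2m.
\]
The concept indexed by $x$ equals $1$ at $(j,z)$ exactly when $(j,z)$ is open for $x$ and $\prod_t f_x(j_t)=-1$.
\end{defi}

For a uniform test vector, the squared overlap has mean $1$. Measuring the fingerprint favors test vectors with large overlap and raises the mean to about $3$. The threshold $2$ separates these two situations.

\subsubsection{Useful facts}

\begin{fact}\label{fact:mgf}
Let $v_1,\dots,v_s\in\mathbb R^L$ be unit vectors with $s\le n^2/10$ and $|\ip{v_i}{v_{i'}}|\le n^{-2}$ for $i\ne i'$. For uniform $u\in\{\pm1\}^L$,
\[
\E\exp\Bigl(\tfrac15\sum_i(\ip u{v_i}^2-2)\Bigr)\le e^{-s/10}.
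\]
\end{fact}

\begin{proof}
The Gram matrix of the $v_i$ has norm at most $1.1$. Let $\gamma\in\mathbb R^s$ be a standard Gaussian vector. Using $\E_u e^{\ip uy}\le e^{\|y\|^2/2}$, we get
\[
\E_u e^{\frac15\sum_i\ip u{v_i}^2}
=\E_\gamma\E_u e^{\sqrt{2/5}\,\ip u{\sum_i\gamma_iv_i}}
\le\E_\gamma e^{0.22\|\gamma\|^2}=0.56^{-s/2}\le e^{0.3s}.
\]
Multiply by $e^{-2s/5}$.
\end{proof}

\begin{fact}\label{fact:bias}
Fix $\phi\in\{\pm L^{-1/2}\}^L$, and let $Y_i=\ip{u_i}\phi^2$ for independent uniform sign vectors $u_1,\dots,u_m$. Then
\[
\E\Bigl[\prod_iY_i\cdot\mathbf 1\Bigl[\sum_iY_i<2m\Bigr]\Bigr]\le e^{-m/120}.
\]
\end{fact}

\begin{proof}
We have $\E Y_i=1$, $\E Y_i^2=3-2/L\ge5/2$ and $\E Y_i^3\le15$. For $\lambda>0$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ bounds the left side by
\[
\bigl(e^{2\lambda}\,\E[Y_1e^{-\lambda Y_1}]\bigr)^m
\le\bigl(e^{2\lambda}(1-\tfrac52\lambda+\tfrac{15}2\lambda^2)\bigr)^m
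\le e^{m(-\lambda/2+15\lambda^2/2)}.
\]
Take $\lambda=1/30$.
\end{proof}

\begin{lemma}\label{lem:copier}
Let $1\le g\le n$ and $k=\lceil10(g+5)\ln L\rceil$. Take at most $n$ independent copiers, each of a type $(m,m')$ with $1\le m,m'\le n$ and $m'\le gm$. With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(a)] The vectors $\phi_x$ and the normalized test vectors have pairwise inner products of absolute value at most $n^{-2}$. Some measurement identifies every $x$ from $\ket{\phi_x}^{\otimes n}$ with probability $1-o(1)$.
\item[(b)] For each copier there is a unitary one-query algorithm that, for every $x$, maps $\ket{\phi_x}^{\otimes m}$ to $\ket{\phi_x}^{\otimes(m+m')}$ with error at most $2e^{-m/240}+4n^{-3/2}$ in norm. Blank ancillas are suppressed.
\item[(c)] For every $k$ distinct indices $x$, fewer than $2nk$ copier coordinates are open for all of them.
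\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are $e^{O(n\log n)}$ vectors in all. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-n^2/2}$, so a union bound applies. The Gram matrix of the states $\ket{\phi_x}^{\otimes n}$ is then within $2^nn^{-2n}$ of the identity in operator norm. The polar decomposition gives orthonormal vectors within $o(1)$ of these states, and we measure in them.

(b) Put $M=L^{4m}$. For each $j$, define
\[
V_j=\frac1{\sqrt M}\sum_{z\in[M]}\ket z\,(u_{j,z,1}\otimes\dots\otimes u_{j,z,m})^{\top}.
\]
The diagonal entries of $V_j^\top V_j$ equal $1$. Every other entry is an average of $M$ independent uniform signs, so it exceeds $L^{-3m/2}$ in absolute value with probability at most $2e^{-L^m/2}$. By a union bound over $e^{O(n\log n)}$ entries, we may assume that $\|V_j^\top V_j-I\|\le L^{-m/2}\le n^{-3}$ for every copier and every $j$. The polar decomposition then gives an isometry $W_j$ with $\|W_j-V_j\|\le n^{-3}$.

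Condition on the fingerprints, and fix $x$ and $j$. The squared norm of $V_j\phi_x^{\otimes m}$ on coordinates not open for $x$ is an average of $M$ independent variables in $[0,L^m]$. Their mean is at most $e^{-m/120}$ by Fact~\ref{fact:bias}. The average exceeds its mean by $n^{-3}$ with probability at most $\exp(-2L^{2m}/n^6)$. After another union bound, the norm of $W_j\phi_x^{\otimes m}$ on these coordinates is at most
\[
\varepsilon=e^{-m/240}+2n^{-3/2}
\]
for every copier and all $x,j$.

Extend each $W_j$ to a unitary. Controlled on $j$, apply it, make a phase query at $(j,z)$, and undo it. On open coordinates the phase is $\prod_tf_x(j_t)$. Hence $\ket j\ket{\phi_x}^{\otimes m}$ acquires this phase, up to an error of norm at most $2\varepsilon$. The errors for different $j$ are orthogonal. Starting with a uniform superposition over $j$ proves (b).

(c) Condition on fingerprints with pairwise inner products as in (a), and fix a set $S$ of $k$ indices. Note that $k\le n^2/10$. If $(j,z)$ is open for all $x\in S$, then
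\[
\sum_{i=1}^m\sum_{x\in S}\bigl(\ip{u_{j,z,i}}{\phi_x}^2-2\bigr)\ge0.
\]
By Fact~\ref{fact:mgf}, independence over $i$ and Markov's inequality, this has probability at most $e^{-mk/10}\le L^{-(g+5)m}$.

The copier has at most $L^{(g+4)m}$ coordinates. Summed over all copiers, the expected number of coordinates open for all of $S$ is thus at most $n/L\le1$. These events are independent, so at least $2nk$ of them occur with probability at most $1/(2nk)!\le2\cdot4^{-nk}$. There are at most $2^{nk}$ choices of $S$.
\end{proof}

\subsection{The concept class}

Let $8\log n\le q\le n/\log^2n$. Let $K$ be the largest power of two not exceeding $(q/\log n)^2$, so $64\le K\le n^2$. Put $m_0=\lceil1000\ln n\rceil$, which is at most $n/q$. Let $m_*$ be the largest number of the form $2^im_0$ not exceeding $n/q$.

\begin{defi}\label{def:cubic}
For $x\in\{0,1\}^n$ and $a\in[L]$, choose independent uniform addresses $p_x(a)\in[K]$, and set $f_x(a)=(-1)^{p_x(a)}$. The concept $c_x$ has two parts.

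\emph{Block part.} For $(a,y)\in[L]\times[K]$, let $c_x(a,y)=\mathbf 1[y=p_x(a)]$.

\emph{Copier part.} There is one copier of type $(m,m)$ for each $m\in\{m_0,2m_0,4m_0,\dots,m_*\}$.
\end{defi}

The vectors $f_x$ are independent and uniform, so Lemma~\ref{lem:copier} applies with $g=1$. The largest copier has $L^{5m_*}$ coordinates. Hence $\log N=\Theta((n/q)\log n)$.

\subsection{Quantum upper bound}

\begin{lemma}\label{lem:qub}
If the conclusions of Lemma~\ref{lem:copier} hold, then $O(q)$ quantum queries to $c_x$ identify $x$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Each block has exactly one marked address. Exact amplitude amplification~\cite{BHMT02} computes $p_x(a)$ coherently with $O(\sqrt K)$ queries. Applying the sign $(-1)^{p_x(a)}$ and uncomputing prepares $\ket{\phi_x}$ from a uniform superposition over $a$. The first $m_0$ copies therefore cost $O(m_0\sqrt K)=O(q)$ queries.

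Double the number of copies until it reaches $m_*$, using at most $\log n$ queries. Then apply the largest copier $\lceil n/m_*\rceil\le2q+1$ times, reusing the same $m_*$ copies. This yields at least $n$ copies. Each step is unitary and has error $O(n^{-3/2})$ on its ideal input, so the total error is $O(qn^{-3/2})=o(1)$. Finish with the measurement of Lemma~\ref{lem:copier}(a).
\end{proof}

\subsection{Randomized lower bound}

Put $s=\lfloor n/(2\log K)\rfloor$ and $T=\lfloor Ks/20\rfloor$. Then $s\le n/12$ and $T\ge s$.

\begin{lemma}\label{lem:hits}
With probability $1-o(1)$, for every set $P$ of $s$ coordinates, at most $2\cdot2^n(2/K)^s$ indices $x$ have $c_x=1$ throughout $P$.
\end{lemma}

\begin{proof}
Condition on test vectors with pairwise inner products as in Lemma~\ref{lem:copier}(a). The addresses remain independent and uniform. Fix $x$, and fix $P$ with $s_1$ block coordinates and $s_2$ copier coordinates.

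The copier coordinates involve between $m_0s_2$ and $ns\le n^2/10$ test vectors. Apply Fact~\ref{fact:mgf} to these vectors after normalizing them, with $f_x$ as the random sign vector. All $s_2$ coordinates are open for $x$ with probability at most $e^{-m_0s_2/10}\le K^{-s_2}$.

Given $f_x$, the addresses $p_x(a)$ are independent and each is uniform on $K/2$ values. So all $s_1$ block coordinates are positive with conditional probability at most $(2/K)^{s_1}$. Altogether, $c_x=1$ throughout $P$ with probability at most $(2/K)^s$.

These events are independent for different $x$. Let $\Lambda=2^n(2/K)^s\ge2^{n/2}$. By the Chernoff bound, more than $2\Lambda$ of them occur with probability at most $e^{-\Lambda/3}$. There are only $e^{\poly(n)}$ sets $P$.
\end{proof}

\begin{lemma}\label{lem:rlb}
If the conclusion of Lemma~\ref{lem:hits} holds, then a classical algorithm making $T$ queries identifies a uniform $x$ with probability at most $2^{-n/2}+2(e/10)^s$.
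\end{lemma}

\begin{proof}
It suffices to consider a deterministic tree that never repeats a query. The number of its leaves with fewer than $s$ positive answers is at most
\[
\sum_{i\le s}\binom Ti\le(eK/20)^s\le2^{n/2},
\]
and each leaf is correct for at most one $x$.

Every other target reaches a node just after its $s$th positive answer. There are at most $\binom Ts\le(eK/20)^s$ such nodes. By Lemma~\ref{lem:hits}, each is reached with probability at most $2(2/K)^s$. Adding the two cases proves the lemma.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Fix a class from Definition~\ref{def:cubic} satisfying Lemmas~\ref{lem:copier} and~\ref{lem:hits}. Lemma~\ref{lem:qub} shows that its $2^n$ concepts are distinct and that $\Q(\Cc)=O(q)$. For $k=O(\log n)$ as in Lemma~\ref{lem:copier}, any $k$ concepts have at most $LK+2nk$ common positives. Hence $\dvc(\Cc)=O(\log n)$ by Fact~\ref{fact:sparse}.

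Advice of $s$ bits raises the success probability by a factor of at most $2^s$, since it can be guessed. The bound of Lemma~\ref{lem:rlb} remains $o(1)$ after this multiplication, and $s\ge\lfloor n/(4\log n)\rfloor$. So even with this much advice, a classical learner needs more than
\[
T=\Omega\!\left(\frac{q^2n}{\log^3n}\right)=\Omega\!\left(\frac{q^3\log N}{\log^4n}\right)
\]
queries.
\end{proof}

\section{Further results}

\subsection{Bounds in terms of dual VC dimension}

We use two standard results. The first is Haussler's packing bound~\cite{Hau95}. It implies that for a set family of VC dimension at most $d$, where $d\ge1$, any probability measure, and any $0<\delta\le1$, there is a subfamily of size at most
\[
e(d+1)(2e/\delta)^d\le(30/\delta)^d
\]
such that every set differs from some member of the subfamily on measure at most $\delta$. The second is Assouad's inequality~\cite{Ass83}: the VC dimension of $\Cc$ is less than $2^{\dvc(\Cc)+1}$.

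We assume $|\Cc|\ge3$, which ensures $\dvc(\Cc)\ge1$. All measurements are deferred to the end. After a Hadamard gate on $b$, a query multiplies $\ket{i,b}$ by $(-1)^{bc_i}$.

\begin{lemma}\label{lem:rank}
Let $d=\dvc(\Cc)$, let $\mu$ be any distribution on $\Cc$, and let $0<\eta\le1$. Let $\psi(c)$ be the final state of an $r$-query algorithm on $c$. There is an orthogonal projector $P$ with
\[
\operatorname{rank}P\le(240/\eta^2)^{(d+1)^r}
\qquad\text{and}\qquad
\E_{c\sim\mu}\|(I-P)\psi(c)\|^2\le(r\eta)^2.
\]
\end{lemma}

\begin{proof}
View the algorithm's state as a function of $c$, that is, as an element of $L^2(\mu)\otimes\mathcal H$. We construct subspaces $V_t\subseteq L^2(\mu)$ such that the state after $t$ queries is within $t\eta$ of a unit vector $\theta_t\in V_t\otimes\mathcal H$. Let $V_0$ consist of the constant functions. Unitaries that do not depend on $c$ preserve this property, so consider a query.

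Let $e_1,\dots,e_\rho$ be an orthonormal basis of $V_t$, and define the distribution
\[
\nu(c)=\frac{\mu(c)}\rho\sum_{a=1}^\rho|e_a(c)|^2.
\]
For $u\in V_t\otimes\mathcal H$, Cauchy--Schwarz gives $\|u(c)\|^2\le\|u\|^2\sum_a|e_a(c)|^2$. Hence, for every $S\subseteq\Cc$,
\begin{equation}\label{eq:lev}
\E_{c\sim\mu}\bigl[\mathbf 1[c\in S]\,\|u(c)\|^2\bigr]\le\rho\,\nu(S)\,\|u\|^2.
\end{equation}

Apply Haussler's bound to the coordinates, viewed as subsets of $\Cc$, with measure $\nu$ and $\delta=\eta^2/(4\rho)$. We get at most $(120\rho/\eta^2)^d$ representatives, such that every $i$ has a representative $i'$ with $\nu(c_i\ne c_{i'})\le\delta$. Let $\theta_{t+1}$ result from $\theta_t$ by using the phase $(-1)^{bc_{i'}}$ in place of $(-1)^{bc_i}$.

Let $u_i$ be the component of $\theta_t$ with query register $\ket{i,1}$. By~\eqref{eq:lev}, the squared error of this replacement is
\[
4\sum_i\E_{c\sim\mu}\bigl[\mathbf 1[c_i\ne c_{i'}]\,\|u_i(c)\|^2\bigr]\le4\rho\delta\sum_i\|u_i\|^2\le\eta^2.
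\]
Let $V_{t+1}$ be the span of $V_t$ and its products with the functions $c\mapsto(-1)^{c_{i'}}$, over all representatives $i'$. Then $\theta_{t+1}\in V_{t+1}\otimes\mathcal H$.

With $\alpha=240/\eta^2$, we have $\dim V_{t+1}\le\rho(\alpha\rho)^d$, that is,
\[
\alpha\dim V_{t+1}\le(\alpha\dim V_t)^{d+1}.
\]
Thus $\dim V_r\le\alpha^{(d+1)^r}$. The vectors $\theta_r(c)$, for $c$ in the support of $\mu$, span a space of dimension at most $\dim V_r$. Let $P$ project onto it.
\end{proof}

\begin{theorem}\label{thm:info}
If $|\Cc|\ge3$, $d=\dvc(\Cc)$ and $\Q(\Cc)\le q$, then
\[
\log|\Cc|=O\bigl(\min\{(d+1)^q,\ 2^dq\}\cdot\log(2q)\bigr).
\]
\end{theorem}

\begin{proof}
Fix a $q$-query learner with output projectors $\Pi_c$, and put $\eta=1/(10q)$.

For the first bound, apply Lemma~\ref{lem:rank} with $\mu$ uniform. Since $\sum_c\|\Pi_cP\psi(c)\|^2\le\sum_c\operatorname{tr}(\Pi_cP)\le\operatorname{rank}P$, the triangle inequality gives
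\[
\sqrt{2/3}\le\sqrt{\operatorname{rank}P/|\Cc|}+1/10.
\]
Hence $|\Cc|\le2\operatorname{rank}P$, as required.

The second bound is a hybrid argument in the style of~\cite{BBBV97}. Let $v<2^{d+1}$ be the VC dimension of $\Cc$. We maintain a set of unit reference vectors such that every possible state after $t$ queries is within $t\eta$ of one of them. Initially there is one.

A reference vector induces a distribution on query coordinates. Cover $\Cc$ within distance $\eta^2/4$ under this distribution, using at most $(120/\eta^2)^v$ concepts. Replacing a concept by its representative changes the result of querying that reference vector by at most $\eta$. So each query multiplies the number of reference vectors by at most $(120/\eta^2)^v$.

The final states of distinct concepts are at distance at least $\sqrt{2/3}-\sqrt{1/3}>2q\eta$, so no two share a reference vector. Therefore $|\Cc|\le(120/\eta^2)^{vq}$.
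\end{proof}

Together with Theorem~\ref{thm:sg}, this gives $\D(\Cc)=O(2^{\dvc(\Cc)}\Q(\Cc)^3\log(2\Q(\Cc)))$. Theorem~\ref{thm:exp} shows that any such bound polynomial in $\Q(\Cc)$ must be exponential in $\dvc(\Cc)$.

\subsection{The tradeo{f}f between queries and dimension}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
The two bounds in Theorem~\ref{thm:info} give $d(n,q)=\Omega(n^{1/q})$ and, for $q\le\sqrt n$, $d(n,q)=\Omega(\log n)$.

For the upper bound, put $g=\lceil n^{1/q}\rceil\ge2$ and $m_i=\min\{n,2000g^i\}$ for $i\ge1$. Let $r$ be the first index with $m_r=n$, so $r\le\min\{q,\log n\}$. Use the fingerprints of Section~\ref{sec:cubic}. The concept $c_x$ has a seed coordinate for each $j\in[L]^{m_1}$, with value $\mathbf 1[\prod_tf_x(j_t)=-1]$. It also has one copier of type $(m_i,m_{i+1}-m_i)$ for each $i<r$. Fix a choice satisfying Lemma~\ref{lem:copier}.

One seed query prepares $m_1$ fingerprints, and $r-1$ copier queries raise their number to $n$. For $i<r$ we have $m_i\ge2000\cdot2^i$, so the total error is at most
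\[
\sum_{i<r}\bigl(2e^{-m_i/240}+4n^{-3/2}\bigr)<\frac1{100}.
\]
The final measurement succeeds with probability greater than $2/3$. Thus the concepts are distinct and $\Q(\Cc)\le q$. Finally, Fact~\ref{fact:sparse} and Lemma~\ref{lem:copier}(c) give
\[
\dvc(\Cc)\le k+\log(L^{m_1}+2nk)=O(g\log n)=O(n^{1/q}\log n).\qedhere
\]
\end{proof}

\subsection{Learners with limited coherence}

\begin{lemma}\label{lem:holevo}
Let $|\Cc|=2^n$ and $d=\dvc(\Cc)$. Under every prior on $\Cc$, the mutual information between the target and the output of an $r$-query quantum algorithm is at most $2+(d+1)^r\log(240r^2n)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rank} with $\eta=1/(r\sqrt n)$, and let $\sigma$ be the average final state. It has rank at most $2^n$ and satisfies $\operatorname{tr}((I-P)\sigma)\le1/n$. By Holevo's theorem, the mutual information is at most the entropy of $\sigma$. Replacing $\sigma$ by $P\sigma P+(I-P)\sigma(I-P)$ cannot decrease its entropy. The entropy of this new state is at most $1+\log\operatorname{rank}P+\frac1n\cdot n$.
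\end{proof}

For the classes of Theorems~\ref{thm:exp} and~\ref{thm:cubic}, a single query therefore reveals $O(\log^2n)$ bits, whatever is already known classically about the target.

\begin{proof}[Proof of Corollary~\ref{cor:coh}]
Let the target be uniform. Conditioned on the classical record, each stage is an $r$-query algorithm run under some prior, so Lemma~\ref{lem:holevo} applies to it. By Fano's inequality, the final record must contain at least $2n/3-1$ bits of information about the target. The chain rule shows that the number of stages that make a query is
\[
\Omega\!\left(\frac n{(d+1)^r\log(2rn)}\right).
\]
For the first claim, substitute $d=O(\log n)$. For the second, use the class of Theorem~\ref{thm:trade}, which has $d=O(n^{1/q}\log n)$.
\end{proof}

\end{document}
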